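# The Quadratic Price of Averaging for High-Dimensional Asymptotic Consensus in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how fast *averaging algorithms* can solve multidimensional asymptotic agreement in dynamic networks. In every round, such an algorithm moves each node into the convex hull of the current values of its in-neighbors. We allow unbounded memory, identifiers and common coordinates, so the class contains every correct deterministic memoryless algorithm. We ask for *dimension-free* bounds, which depend on neither the dimension $d$ nor the number of nodes $n$.

Suppose that any $K$ consecutive rounds are jointly non-split. We show that the optimal dimension-free time for deterministic averaging to shrink the diameter by a factor $\varepsilon$ is $\Theta(K^2\log(1/\varepsilon))$. Without the averaging requirement, $O(K\log(1/\varepsilon))$ rounds are known to suffice. The lower bound uses dimension $\mathrm{poly}(K/\varepsilon)$ and $2^{\mathrm{poly}(K/\varepsilon)}$ nodes. The matching algorithm knows $K$ and adds one scalar to the BallMidpoint algorithm.

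For non-split networks ($K=1$), we show that no averaging algorithm, even a randomized one, has a dimension-free contraction rate below $\varphi^{-1/2}\approx0.786$, where $\varphi$ is the golden ratio. Here $d$ and $n$ grow with the number of rounds. We also show non-constructively that the rate $\sqrt{2/3}\approx0.816$ of BallMidpoint can be slightly improved if a bound on the input diameter is known.

## 1 Introduction

In asymptotic agreement, nodes start with vectors in $\mathbb R^d$ and must converge to a common point in the convex hull of these vectors. The standard solution is averaging: each node repeatedly moves to a convex combination of the values it currently sees. This is natural for mobile agents and for collaborative learning. It is also unavoidable for nodes that store nothing except their value (Lemma 3). Since $d$ can be very large, one wants guarantees that do not depend on it.

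Such guarantees exist in non-split networks, where any two nodes have a common in-neighbor in every round. Függer and Nowak [FN18] obtained the contraction rate $\sqrt{7/8}$ with MidExtremes. Berber Aab, Melnyk and Schmid [BMS26] obtained $\sqrt{2/3}$ with BallMidpoint, which moves to the center of the smallest ball enclosing the received values. If all local hulls share a point, BallMidpoint achieves $\sqrt{1/2}$ [M26].

The results of [BMS26] raise two questions. The first concerns weaker connectivity, where a common influence on two nodes may take $K$ rounds to arrive. Rooted trees are an example, with $K=n-1$. The known remedy is to collect values for $K$ rounds and then jump to a point of their hull. This takes $O(K\log(1/\varepsilon))$ rounds, but it is neither memoryless nor averaging. *What does it cost to do without the jump?*

The second question concerns lower bounds. Those of [BMS26] apply to algorithms that are deterministic, memoryless, anonymous and coordinate-free, because symmetry then dictates every move. They do not cover MidExtremes, and over many rounds they stay below $\sqrt{1/2}$. *Is pairwise intersection really worse than common intersection once symmetry can be broken?*

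We answer both questions for dimension-free bounds.

**Our contribution.**

- We prove that every deterministic averaging algorithm needs $\Omega(K^2\log(1/\varepsilon))$ rounds in $K$-non-split networks, for $K\ge42$, $d\ge\mathrm{poly}(K/\varepsilon)$ and $n\ge2^{\mathrm{poly}(K/\varepsilon)}$ (Theorem 12). All communication graphs in the proof are rooted trees of depth at most two. The bound also holds for randomized algorithms against an adaptive adversary.
- We match this bound with PowerMidpoint, an anonymous coordinate-free averaging algorithm that knows $K$, stores one extra scalar and needs no round counter (Theorem 6).
- We prove that in non-split networks no averaging algorithm guarantees an $R$-round contraction below $\varphi^{-R/2}$ for all $n$ and $d$ (Theorem 18). This includes randomized algorithms against an oblivious adversary.
- We show non-constructively that, given a bound on the input diameter, some averaging algorithm beats $\sqrt{2/3}$ in non-split networks (Theorem 9). The optimal dimension-free rate of averaging thus lies strictly between $\sqrt{1/2}$ and $\sqrt{2/3}$.

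In both lower bounds the dimension grows with the required accuracy. Unlike the bounds of [BMS26], they say nothing about the limiting rate in one fixed dimension.

**Paper outline.** Section 2 discusses related work, and Section 3 fixes the model. Section 4 contains the algorithms. Section 5 proves the quadratic lower bound (5.1), examines its dependence on the dimension (5.2), and proves the golden ratio bound (5.3).

## 2 Related Work

**Dynamic networks and contractions.** Charron-Bost, Függer and Nowak [CFN15] showed that any product of $n-1$ rooted graphs is non-split. In [CFN16] they introduced $K$-non-split models and proved convergence bounds for averaging that are exponential in $K$. They also introduced the collect-then-jump technique, called amortization. They define $K$-non-splitness for sets of graphs, whereas we impose it on the sequence of graphs. Amortizing the algorithms of [FN18, BMS26] gives the dimension-free time $O(K\log(1/\varepsilon))$.

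**Lower bounds on contractions.** Függer, Nowak and Schwarz [FNS21] asked whether algorithms that are not averaging, or not memoryless, can contract faster. Their lower bound of $1/2$ for non-split networks holds for all algorithms, and averaging attains it for $d=1$. For its restricted class, [BMS26] proves multi-round lower bounds of $2/3$ (for $d\ge8$) and $\sqrt{d/(2d+2)}$, and a one-round bound tending to $\sqrt{2/3}$. Olshevsky and Tsitsiklis [OT11] proved a quadratic lower bound for computing the average on a line, assuming smooth memoryless rules. Closest in spirit to Theorem 12 are the lower bounds for token forwarding [DPRSV13, HK12], which restrict the moves of an algorithm but not its knowledge. To our knowledge, no unbounded gap between all averaging algorithms and general algorithms was known.

**Techniques.** PowerMidpoint uses the power distance [A87]. A similar merging of quadratics appears in optimization [DFR18]. Theorem 9 uses duality with reversible Markov chains, an idea of Ball [B92]. Theorem 12 rests on Gaussian concentration [M91]. Theorem 18 iterates the device of one shared node per pair of views from the one-round bound of [BMS26], and combines it with the Markov product of positive definite kernels [B89].

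## 3 Model and Definitions

We consider $n$ nodes with values in Euclidean space $\mathbb R^d$ that communicate in synchronous rounds.

**Adversary.** In round $t$, the adversary chooses a directed graph with self-loops, and node $v$ hears its in-neighbors $\mathrm{In}_t(v)\ni v$. Nodes do not learn who hears them. In a rooted tree, each node hears itself and its parent.

Node $u$ *reaches* $v$ in rounds $s+1,\dots,t$ if there are nodes $u=v_s,\dots,v_t=v$ with $v_{j-1}\in\mathrm{In}_j(v_j)$. A sequence of graphs is *$K$-non-split* if, in every $K$ consecutive rounds, any two nodes are reached by a common node. For $K=1$ this is the non-split model. Non-split sequences are $K$-non-split for every $K$.

**Algorithm execution.** The *view* of a node after round $0$ consists of its identifier and its input. Its view after round $t$ consists of its identifier and the previous views of its in-neighbors. A deterministic algorithm may depend on $n$, $d$ and $K$, and assigns a value to every view. We write $x_v(t)$ for the value of $v$ after round $t$, where $x_v(0)$ is its input, and $D_t=\max_{u,v}\|x_u(t)-x_v(t)\|$.

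**Definition 1 (Asymptotic agreement).** An algorithm solves asymptotic agreement if, in every execution, all values converge to one point of the convex hull of the inputs.

**Definition 2 (Averaging).** An algorithm is *averaging* if always $x_v(t)\in\mathrm{conv}\{x_u(t-1):u\in\mathrm{In}_t(v)\}$.

An averaging algorithm may store and forward any information, since only its moves are restricted. The hulls of its values are nested, so it solves asymptotic agreement whenever $D_t\to0$.

An algorithm is *memoryless* if the new value is a time-independent function of the node's identifier and of the identifiers and current values of its in-neighbors.

**Lemma 3.** *A deterministic memoryless algorithm that solves asymptotic agreement in non-split networks is averaging.*

*Proof.* Suppose that $v$ moves to $y$ after receiving the values $M$. Create this situation in round 1, with all inputs taken from $M$. Afterwards let $v$ hear only itself. Let all other nodes always hear everyone, so that all graphs are non-split. From round 2 on, $v$ behaves as in an execution where all inputs equal $y$, so it converges to $y$. Hence $y\in\mathrm{conv}\,M$. ∎

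**Contraction.** We measure progress by the diameter. The circumradius used in [BMS26] differs from it by a factor of at most two, which does not affect rates.

**Definition 4 (Dimension-free bounds).** Consider all $n$, all $d$ and all executions with $D_0\le1$. An algorithm has *dimension-free convergence time* $T$ for accuracy $\varepsilon$ if always $D_t\le\varepsilon$ for $t\ge T$. It has *dimension-free rate* $\kappa$ if there is a constant $C$ such that always $D_t\le C\kappa^t$.

Algorithms may rely on the promise $D_0\le1$. In the lower bounds we use other constant bounds on $D_0$ and rescale at the end.

## 4 Asymptotic Agreement Algorithms

A node that averages widely spread values makes progress. If $K>1$, BallMidpoint can forget this progress before it reaches the other nodes. We record it in one scalar.

**Definition 5 (PowerMidpoint).** Let $\beta=K/(K+1)$. Node $v$ stores $(x_v,c_v)$, with $c_v=0$ initially. In each round it forms, from the received pairs, the function
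$$F_v(y)=\max_{u\in\mathrm{In}_t(v)}\big(c_u+\|y-x_u\|^2\big),$$
and sets $x_v\leftarrow\arg\min F_v$ and $c_v\leftarrow\beta\min F_v$.

The minimizer is unique because $F_v$ is strongly convex. The rule is anonymous, and it commutes with similarities when $c_v$ is treated as a squared length.

### 4.1 Contraction of PowerMidpoint in $K$-non-split networks

**Theorem 6.** *PowerMidpoint is an averaging algorithm. In $K$-non-split networks, it satisfies $D_t\le\varepsilon D_0$ for all $t\ge K+16K^2\ln(1/\varepsilon)$.*

We use the potential
$$\Phi_t=\max_{a,b}\big(\|x_a(t)-x_b(t)\|^2+c_a(t)+c_b(t)\big),$$
where $a=b$ is allowed. Note that $\Phi_0=D_0^2$ and $\Phi_t\ge D_t^2$.

**Lemma 7.** *PowerMidpoint is averaging, and for all nodes $a,b$,*
$$\|x_a(t)-x_b(t)\|^2+\beta^{-1}\big(c_a(t)+c_b(t)\big)\le\Phi_{t-1}.$$

*Proof.* At the minimizer of $F_a$, zero lies in the convex hull of the gradients of the terms that attain the maximum. Hence there is a random in-neighbor $u$ of $a$ with
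$$\mathbb E\,x_u(t-1)=x_a(t),\qquad \mathbb E\big[c_u(t-1)+\|x_u(t-1)-x_a(t)\|^2\big]=\beta^{-1}c_a(t).$$
Choose $w$ in the same way for $b$, independently of $u$. The expected squared distance of two independent vectors is the squared distance of their means plus their two variances. The left side of the claim therefore equals
$$\mathbb E\big[\|x_u(t-1)-x_w(t-1)\|^2+c_u(t-1)+c_w(t-1)\big]\le\Phi_{t-1}.\qquad∎$$

*Proof of Theorem 6.* Lemma 7 shows that $\Phi_t$ never increases. Let $t\ge K$. Fix $a,b$, and put $X=\|x_a(t)-x_b(t)\|^2$ and $Y=c_a(t)+c_b(t)$.

Some node $p$ reaches both $a$ and $b$ in the last $K$ rounds. Along the path $p=v_{t-K},\dots,v_t=a$, let $s_j=\|x_{v_j}(j)-x_{v_{j-1}}(j-1)\|$. The update rule gives $c_{v_j}(j)\ge\beta\,(c_{v_{j-1}}(j-1)+s_j^2)$. Since $\beta^K\ge1/e$, the Cauchy–Schwarz inequality gives
$$c_a(t)\ge\frac1e\sum_js_j^2\ge\frac{\|x_a(t)-x_p(t-K)\|^2}{eK}.$$
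The same holds for $b$. Thus $X\le2eKY$, and so $X+Y\le7KY$. By Lemma 7,
$$\Phi_{t-1}\ge X+Y+\frac YK\ge(X+Y)\Big(1+\frac1{7K^2}\Big).$$
Hence $\Phi_t\le e^{-1/(8K^2)}\Phi_{t-1}$ for all $t\ge K$, and the theorem follows. ∎

### 4.2 PowerMidpoint in rooted tree networks

Every sequence of rooted graphs on $n$ nodes is $(n-1)$-non-split [CFN15]. This gives the following bound without amortization.

**Corollary 8.** *Given an upper bound $N$ on the number of nodes, PowerMidpoint with $K=N$ shrinks the diameter by a factor $\varepsilon\le1/2$ in $O(N^2\log(1/\varepsilon))$ rounds of any sequence of rooted graphs, in every dimension.*

### 4.3 Contraction below $\sqrt{2/3}$ in non-split networks

The next improvement is tiny. Its purpose is to show that the lower bound of Section 5.3 cannot be raised to $\sqrt{2/3}$.

**Theorem 9.** *Under the promise $D_0\le1$, there exists an averaging algorithm with dimension-free rate $1.5001^{-1/2}<\sqrt{2/3}$ in non-split networks.*

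*Proof.* Fix $n$ and $d$, and put $\Delta_t=1.5001^{\,7-t}$. Call two round-$t$ views *adjacent* if they occur in one execution. We assign values by induction on $t$, so that adjacent views have values at squared distance at most $\Delta_t$. For $t\le7$, all nodes keep their inputs.

Let $t>7$. Each view $a$ needs a value $y(a)$ in the compact hull of the values of its in-neighbors. By compactness, it suffices to satisfy finitely many adjacent pairs. By the minimax theorem, it then suffices to achieve $\mathbb E_\pi\|y(a)-y(b)\|^2\le\Delta_t$ for each finitely supported symmetric distribution $\pi$ on adjacent pairs.

For each adjacent pair, fix the view $h_{ab}=h_{ba}$ of a common in-neighbor, and let $p_{ab}$ be its value. Let $a_0,a_1,\dots$ be the stationary reversible Markov chain with $(a_0,a_1)\sim\pi$. Choose $y(a)=\mathbb E[p_{a_0a_1}\mid a_0=a]$, and put
$$Y_j=y(a_j),\qquad F(a)=\mathbb E[Y_1-Y_0\mid a_0=a],$$
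$$\gamma=\mathbb E\|Y_1-Y_0\|^2,\qquad f=\mathbb E\|F(a_0)\|^2,\qquad V=\mathbb E\|p_{a_0a_1}-Y_0\|^2.$$

The views $h_{a_0a_1}$ and $h_{a_2a_3}$ are adjacent, since they are contained in $a_1$ and $a_2$. Given $(a_1,a_2)$, their values are independent with means $Y_1$ and $Y_2$. So $\gamma+2V\le\Delta_{t-1}$.

Let $r=p_{a_0a_1}-(Y_0+Y_1)/2$. Symmetry of $\pi$ gives $V=\gamma/4+\mathbb E\|r\|^2$. Also $\mathbb E[r\mid a_0]=-F(a_0)/2$, so $\mathbb E\|r\|^2\ge f/4$. Therefore
$$\tfrac32\gamma+\tfrac12f\le\Delta_{t-1}.$$

Suppose that $\gamma>\Delta_t$. Then $f<2\cdot10^{-4}\gamma$. The terms $Y_{j+1}-Y_j-F(a_j)$ are martingale differences, so
$$\big(\mathbb E\|Y_{127}-Y_0\|^2\big)^{1/2}\ge\sqrt{127(\gamma-f)}-127\sqrt f>9\sqrt{\Delta_t}.$$

On the other hand, the walk $a_0,\dots,a_{127}$ yields a walk $h_{a_0a_1},h_{a_2a_3},\dots$ of 64 views in the previous round. After seven such halvings we obtain one round-$(t-7)$ view $h$ that is contained in both $a_0$ and $a_{127}$. Each of $Y_0$ and $Y_{127}$ is a convex combination of values of views adjacent to $h$. Hence $\|Y_{127}-Y_0\|\le2\sqrt{\Delta_{t-7}}<8.3\sqrt{\Delta_t}$, a contradiction. ∎

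## 5 Lower Bounds on Contraction of Averaging Algorithms

### 5.1 Quadratic lower bound in $K$-non-split networks

The adversary must let one node influence everyone while keeping the values spread out. Think of the influence of each node as traveling along great circles of a sphere. The adversary pairs two nodes at a small angle $\theta$ whose influences travel toward each other, and lets one hear the other.

Wherever the algorithm places the new value on the chord, one of the two influences advances by at least $\theta/2$. The norm drops by only $O(\theta^2)$. With $\theta\approx1/K$, some influence crosses the sphere in $K$ rounds at a total cost of $O(1/K)$. Concentration of measure supplies the pairs.

Fix $K\ge42$ and $0<\varepsilon\le1/2$, and put
$$L=\lfloor K/2\rfloor-1,\qquad\theta=\frac{10}L\le\frac12,\qquad B=\Big\lfloor\frac{L\ln(1/\varepsilon)}{72}\Big\rfloor,\qquad T=B(L+1),$$
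$$\delta=\frac{\theta^2\sqrt\varepsilon}{64},\qquad\rho=\frac12\Big(\frac\delta{10}\Big)^{2T},\qquad d=\Big\lceil\frac8{\delta^2}\ln\frac{13}\rho\Big\rceil.$$

The standard Gaussian measure $\gamma$ satisfies $\int e^{\mathrm{dist}(x,A)^2/4}\,d\gamma(x)\le1/\gamma(A)$ for measurable $A$ [M91]. After rescaling, the centered Gaussian measure with covariance $I/d$ on any Euclidean space satisfies
$$\gamma(A)\,\gamma(A')\le\exp\big(-d\cdot\mathrm{dist}(A,A')^2/4\big).\tag{1}$$

**Lemma 10.** *There are unit vectors $p_1,\dots,p_m\in\mathbb R^d$, not necessarily distinct, with $2/\rho\le m\le4(3/\delta)^d$ and the following property. For $k\ge2$ and $a\in[m]^k$, write $g(a)=p_{a_1}+ip_{a_2}\in\mathbb C^d$. If $S\subseteq[m]^k$ has at least $\rho m^k$ elements and $J$ is a real-linear isometry of $\mathbb C^d$, then there are distinct $a,a'\in S$ with*
$$\|g(a')-Jg(a)\|\le7\delta.$$

*Proof.* Let $\gamma$ have covariance $I/d$ on $\mathbb R^d$. By Chebyshev's inequality, the shell $\{x:|\,\|x\|-1|\le\delta\}$ has measure at least $1-2/(d\delta^2)\ge3/4$. The unit sphere has a $\delta$-net of at most $N=\lfloor(3/\delta)^d\rfloor$ points. Split the shell into at most $N$ parts, each within $2\delta$ of a net point.

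From each part, cut as many disjoint *cells* of measure exactly $1/(4N)$ as possible. This wastes measure at most $1/4$, so the number $m$ of cells lies between $2N$ and $4N$. In particular, each cell has measure at least $1/(2m)$, and $m\ge2\cdot3^d\ge2/\rho$. Let $p_j$ be the net point of cell $j$.

Split $S$ into two parts with at least $|S|/3$ elements each. In each part, at least $\rho m^2/3$ pairs $(a_1,a_2)$ occur. The corresponding products of cells form sets $A,A'\subseteq\mathbb C^d$, each of measure at least $\rho/12>e^{-d\delta^2/8}$. Since $J$ preserves the measure, (1) gives $\mathrm{dist}(JA,A')<\delta$. Each product of cells lies within $2\sqrt2\,\delta$ of its vector $g(a)$, and $1+4\sqrt2<7$. ∎

The adversary maintains a shrinking set of *active* nodes, which carry distinct *labels* in $[m]^k$ for some $k\ge2$. Labels are only bookkeeping. The *density* is the number of active nodes divided by $m^k$.

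In every round, one inactive node is the root, and it is the parent of all other inactive nodes. The parent of each active node is a node that was deactivated at the start of that round. So every graph is a spanning tree of depth at most two.

All values will lie in the unit ball. For $x\in\mathbb R^d$ and $g\in\mathbb C^d$, put $Z(x,g)=\sum_jx_jg_j$. The *score* of an active node with value $x$ and label $a$ is
$$Z(x,g(a))=\langle x,p_{a_1}\rangle+i\langle x,p_{a_2}\rangle.$$
The active nodes are *focused at* $z$ if all scores lie within $\delta$ of $z$. Scores lie in a square of side two, which splits into at most $(5/\delta)^2$ sets of diameter at most $\delta$. The adversary can therefore always *refocus*: it keeps at least a $(\delta/5)^2$ fraction of the active nodes, focused at the score of one of them.

**Lemma 11 (Mirror round).** *Suppose that the active nodes have density at least $2\rho$ and are focused at $z$, where $|z|\ge\sqrt\varepsilon$. Let $\vartheta\in\{\theta,-\theta\}$. The adversary can play one round after which:*

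1. *the density is at least $(\delta/10)^2$ times its former value;*
2. *every active node carries its own former label or that of its parent;*
3. *the active nodes are focused at some $z'$ with $|z'|\ge(1-\theta^2/4)|z|$ and with $\arg(z'/z)$ between $\vartheta/3$ and $7\vartheta/6$.*

*Proof.* Let $\sigma(w)=e^{i\psi}\bar w$ be the reflection of $\mathbb C$ that exchanges $z$ and $ze^{i\vartheta}$. Let $Jg=e^{i\psi}\bar g$. Then $J$ is an isometric involution, and $Z(x,Jg)=\sigma(Z(x,g))$.

Use Lemma 10 repeatedly to pick disjoint pairs $(u,u')$ of active nodes, until the unpaired nodes have density below $\rho$. The number of pairs is at least a quarter of the number of active nodes. Only the first node $u$ of each pair stays active, and its parent is $u'$.

Let $x,x'$ be the values and $g,g'$ the label vectors of a pair. Then $\|g'-Jg\|=\|g-Jg'\|\le7\delta$. Both $Z(x,g)$ and $Z(x',g')$ lie within $\delta$ of $z$. Hence both $Z(x,g')$ and $Z(x',g)$ lie within $8\delta$ of $\sigma(z)=ze^{i\vartheta}$.

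The algorithm moves $u$ to $(1-\lambda)x+\lambda x'$ for some $\lambda\in[0,1]$. If $\lambda\ge1/2$, then $u$ keeps its label. Otherwise it takes the label of $u'$. In both cases its new score lies within $8\delta\le\theta^2|z|/8$ of $zw$, where
$$w=1-\tau+\tau e^{i\vartheta},\qquad\tau=\max\{\lambda,1-\lambda\}\ge\tfrac12.$$
We have $|w|\ge\cos(\theta/2)\ge1-\theta^2/8$, and $\arg w$ lies between $\vartheta/2$ and $\vartheta$. Moving $w$ by at most $\theta^2/8$ changes its argument by less than $\theta/6$. So every new score satisfies the bounds in item 3, and refocusing completes the round. ∎

**Theorem 12.** *There are absolute constants $c,C>0$ such that the following holds. Let $K\ge42$, $0<\varepsilon\le1/2$, $d\ge CK^6\varepsilon^{-1}\ln^2(K/\varepsilon)$ and $n\ge2^{(K/\varepsilon)^C}$. Every deterministic averaging algorithm has an execution with $D_0\le1$ and*
$$D_t>\varepsilon\qquad\text{for all }t<cK^2\ln(1/\varepsilon).$$
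*In this execution, every graph is a rooted spanning tree of depth at most two, and in any $K$ consecutive rounds some node reaches all nodes.*

*Proof.* We use the parameters fixed above and construct an execution with $D_0\le2$ and $D_T>2\varepsilon$. Start with one active node for each label $a\in[m]^{B+2}$, with input $p_{a_1}$. One further node, with input $0$, is the first root.

The execution has $B$ blocks of $L+1$ rounds. Put $\alpha_b=e^{-36b/L}$, so that $\alpha_B\ge\sqrt\varepsilon$. We maintain two invariants:

- After $t\le T$ rounds, the density is at least $(\delta/10)^{2t}\ge2\rho$.
- After $b$ blocks, the labels lie in $[m]^{B+2-b}$, and an active node with value $x$ and label $a$ satisfies $\langle x,p_{a_1}\rangle\ge\alpha_b$.

Both hold initially. After $b<B$ blocks, the next block proceeds in three steps.

*Tagging.* Group the active nodes by the first entry of their label. In each group, deactivate one node, its *master*, and make it the parent of the rest of the group for one round. There are at most $m$ masters among at least $2\rho m^2\ge4m$ active nodes. The inequality $\langle x,p_{a_1}\rangle\ge\alpha_b$ is preserved, since it holds for both a node and its master. Refocus. The active nodes are now focused at some $z$ with $|z|\ge\alpha_b$, and the density invariant holds.

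*Rotating.* Play $L$ mirror rounds, each time choosing the sign of $\vartheta$ that turns $z$ toward the positive imaginary axis. Since $1-s\ge e^{-1.2s}$ for $0\le s\le1/4$, and $L\ge20$, we have
$$(1-\theta^2/4)^L(1-\theta^2)\ge e^{-36/L}.\tag{2}$$
In particular $|z|\ge\alpha_{b+1}\ge\sqrt\varepsilon$ throughout, so Lemma 11 applies in every round.

If the angle between $z$ and the axis is $\omega$, then after one round it is at most $\max\{\omega-\theta/3,\,7\theta/6\}$. Since $L\theta/3>\pi$, the final angle is at most $7\theta/6$. Taking imaginary parts of scores and using (2), every active node satisfies
$$\langle x,p_{a_2}\rangle\ge|z|\cos(7\theta/6)-\delta\ge(1-\theta^2)|z|\ge\alpha_{b+1}.$$

*Selecting.* Let $j$ be the most frequent first entry among the active labels. Keep only the nodes with this first entry, and delete the entry from their labels. This takes no round and does not decrease the density. Both invariants now hold for $b+1$. The master of group $j$ becomes the new root.

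After the last block, every graph is a star.

We next check connectivity. By item 2 of Lemma 11, an active node whose label starts with $j$ has been reached by the master of group $j$ since the start of the block. So the new root has reached all nodes that remain active. In the following round, all inactive nodes hear it directly. Thus some node reaches all nodes in the rounds from one tagging round to the next, both included. Any $K\ge2(L+1)$ consecutive rounds contain two successive tagging rounds or a star.

Finally, apply Lemma 10 with $J=-I$ after round $T$. It gives active nodes with values $x,x'$ and labels $a,a'$ such that $\|p_{a_1}+p_{a'_1}\|\le7\delta$. Hence
$$D_T\ge\langle x-x',p_{a_1}\rangle\ge2\sqrt\varepsilon-7\delta>2\varepsilon.$$

We have $T+1=\Omega(K^2\ln(1/\varepsilon))$. This also holds if $B=0$, since then $K^2\ln(1/\varepsilon)$ is bounded. The construction uses dimension $O(K^6\varepsilon^{-1}\ln^2(K/\varepsilon))$ and $m^{B+2}+1=2^{\mathrm{poly}(K/\varepsilon)}$ nodes. For larger $d$ we work in a subspace, and for larger $n$ we add inactive nodes with input $0$. ∎

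The adversary chooses each graph from the values seen so far, and the proof uses only the averaging property. The theorem therefore also holds for randomized algorithms against an adaptive adversary. It even holds for a central controller that sees all states and the current graph.

**Corollary 13.** *For all $K\ge1$ and $0<\varepsilon\le1/2$, the optimal dimension-free convergence time of deterministic averaging algorithms in $K$-non-split networks is $\Theta(K^2\log(1/\varepsilon))$.*

*Proof.* Combine Theorems 6 and 12. For $K<42$, Theorem 18 below gives the lower bound $\Omega(\log(1/\varepsilon))$. ∎

### 5.2 Dependence on the dimension

The slowdown grows polynomially with the dimension until it reaches a factor of order $K$.

**Corollary 14.** *Fix $d$ and $K$, and let $n$ be arbitrary. In $K$-non-split networks, the optimal worst-case time for deterministic averaging to get from $D_0\le1$ to $D_t\le1/2$ is*
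$$\Omega\big(K\min\{K,d^{1/7}\}\big)\qquad\text{and}\qquad O\big(K\min\{K,d\log(2d)\}\big).$$

*Proof.* Values do not change in an *empty* round, in which each node hears only itself. Let $K'=\min\{K,\lfloor c'd^{1/7}\rfloor\}$ for a small constant $c'>0$. If $K'\ge42$, run the adversary of Theorem 12 for $K'$, and insert $\lfloor K/K'\rfloor-1$ empty rounds before each round. The resulting sequence is $K$-non-split, and halving takes $\Omega(KK')$ rounds. If $K'<42$, alternate $K-1$ empty rounds with a star.

For the upper bound, Theorem 6 gives $O(K^2)$. Alternatively, treat one coordinate at a time, as in [MH13]. Suppose that coordinate $j$ has width at most $w$. For $k=0,\dots,7$, spend $K$ rounds on the hyperplanes $x_j\in kw/4+2w\mathbb Z$. At most one of them meets the hull of all values. A node moves onto this hyperplane if its local hull meets it, and stays put otherwise.

A node that ends strictly on one side was reached only by nodes that started strictly on that side. By $K$-non-splitness, one open side is empty after $K$ rounds. After all eight phases, the width is at most $w/4$. Repeating this $O(\log(2d))$ times per coordinate makes all widths at most $1/(2\sqrt d)$. ∎

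### 5.3 Golden ratio lower bound in non-split networks

Let $\mu=1/\varphi$, so that $\mu+\mu^2=1$. We build the execution backward from its last round. Any two relevant nodes get a common in-neighbor, their *hub*. We then hide the hubs that matter among many identical-looking decoys, which point in fresh orthogonal directions. A node cannot favor the hubs that matter, so its move is forced up to components that we can project away.

**Definition 15 (Sheet).** A *sheet* is a connected, locally finite graph $H$ with a unit vector $y_v$ for each vertex and a further vector $z$, all in a Hilbert space $U$, such that for all vertices $v,w$,
$$\langle y_v,y_w\rangle\ge\mu^{\mathrm{dist}(v,w)},\qquad\langle z,y_v\rangle=1,\qquad\|z\|^2\le\mu^{-3}.$$

**Gluing.** Given a sheet $H$ and an integer $M\ge2$, we build a graph $\Gamma\supseteq H$ with vectors in a Hilbert space $W\supseteq U$. At each vertex $v$, attach $M-1$ new copies of $H$, identifying $v$ with its own counterpart in each copy. Repeat this at all new vertices, indefinitely. Every vertex then lies in $M$ copies, and the copies form a tree-like structure.

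Each copy $S$ has its own isometric copy $U_S$ of $U$, with its own vector $z_S$. When $S$ is attached at $v$, the space $U_S$ shares $y_v$ with the earlier spaces. The orthogonal complement of $y_v$ in $U_S$ is placed orthogonally to all of them. By induction on the attachments, if a vertex $u$ separates the copies $S$ and $S'$, then
$$\langle a,b\rangle=\langle a,y_u\rangle\langle y_u,b\rangle\qquad(a\in U_S,\ b\in U_{S'}).\tag{3}$$
Distances add across separating vertices. So $\langle y_v,y_w\rangle\ge\mu^{\mathrm{dist}(v,w)}$ holds throughout $\Gamma$.

**Hubs.** A *hub* of $\Gamma$ is a set consisting of one vertex or of two adjacent vertices. For a singleton, put $q_{\{v\}}=y_v$. For an edge $e=\{v,w\}$ in the copy $S$, put
$$q_e=\mu\big(t_e(y_v+y_w)+(1-t_e)z_S\big),\qquad t_e=\frac\mu{\langle y_v,y_w\rangle}\in[\mu,1].$$
Distances involving hubs are distances between vertex sets in $\Gamma$.

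**Lemma 16.** *For all hubs $e,f$:*

1. *$\langle q_e,y_v\rangle=1$ for $v\in e$;*
2. *$\|q_e\|^2\le2\mu$;*
3. *$\langle q_e,q_f\rangle\ge\mu^{\max\{1,\,\mathrm{dist}(e,f)\}}$.*

*Proof.* The claims are clear when only singletons are involved. Let $e=\{v,w\}$ be an edge of $S$, and write $t=t_e$ and $s=1-t\in[0,\mu^2]$. Item 1 reads $\mu(t+\mu+s)=1$. For item 2, expansion gives
$$\|q_e\|^2\le\mu^2\big(2+2\mu-2\mu s+(\mu^{-3}-2)s^2\big)\le2\mu^2(1+\mu)=2\mu,$$
because $(\mu^{-3}-2)\mu^2<2\mu$.

We next show that $\langle q_e,y_x\rangle\ge\mu^{\mathrm{dist}(e,x)}$ for every vertex $x$. If $x\in S$ has distance $k\ge1$ from $e$, then
$$\langle q_e,y_x\rangle\ge\mu\big(t(\mu^k+\mu^{k+1})+s\big)=t\mu^k+s\mu\ge\mu^k.$$
Item 1 covers $k=0$, and (3) covers $x\notin S$. This proves item 3 when $f$ is a singleton. With (3), it also proves item 3 when $f$ is an edge of another copy.

Finally, let $f$ be an edge of $S$ at distance $k$ from $e$. Since $\|z_S\|\ge1$, we have $\langle q_e,z_S\rangle\ge\mu(1+t)\ge1$. Expanding $q_f$ gives $\langle q_e,q_f\rangle\ge t_f\mu^k+(1-t_f)\mu$, which suffices. ∎

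Let $H'$ be the graph on the hubs in which distinct hubs are adjacent if their distance in $\Gamma$ is at most one. Extend $W$ to a space $U'$ by new orthonormal vectors $\nu$ and $\nu_e$, one $\nu_e$ for each hub. Put
$$y_e=\sqrt\mu\,\Big(q_e+\mu\,\nu+\sqrt{2\mu-\|q_e\|^2}\;\nu_e\Big),\qquad z'=\mu^{-3/2}\nu.$$

**Lemma 17.** *With these vectors, $H'$ is a sheet.*

*Proof.* The graph is connected and locally finite. We have $\|y_e\|^2=\mu^2(2+\mu)=1$ and $\langle z',y_e\rangle=1$. If $e$ and $f$ have distance $j\ge1$ in $H'$, then they have distance at most $2j-1$ in $\Gamma$. By Lemma 16 and $\mu+\mu^2=1$,
$$\langle y_e,y_f\rangle-\mu^j\ge\mu^{2j}+\mu^3-\mu^j=(\mu^j-\mu)(\mu^j-\mu^2)\ge0.\qquad∎$$

**Symmetries.** A *symmetry* of $H$ or $\Gamma$ is a graph automorphism that maps copies to copies, together with a linear isometry that permutes the vectors $y_v$ and $z_S$ accordingly. The construction has three properties:

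- **(S1)** For each vertex $v$ of $H$, a symmetry of $\Gamma$ fixes $v$ and cyclically permutes the $M$ copies through $v$. Indeed, the $M$ branches at $v$ are built identically.
- **(S2)** Every symmetry $\tau$ of $H$ extends to $\Gamma$. Map the $j$-th copy attached at $v$ to the $j$-th copy attached at $\tau v$, using $\tau$, and continue recursively.
- **(S3)** Every symmetry of $\Gamma$ induces a symmetry of $H'$, which fixes $\nu$ and permutes the $\nu_e$.

In (S1) and (S2), inner products are preserved because (3) determines them from the inner products within single copies.

**Theorem 18.** *For every $R\ge1$ and $\eta>0$ there is $n_0$ such that the following holds for all $n,d\ge n_0$. There is a finitely supported distribution of inputs with $D_0\le1$ and of non-split graph sequences on which every deterministic averaging algorithm satisfies*
$$\mathbb E\,D_R\ge\varphi^{-R/2}-\eta.$$
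*Consequently, no averaging algorithm has a dimension-free rate below $\varphi^{-1/2}$ in non-split networks. For randomized algorithms, this holds in expectation against an oblivious adversary.*

*Proof.* Fix a small $\zeta>0$. Let $H_0$ be a single edge $\{a,b\}$ with $\langle y_a,y_b\rangle=\mu$ and $z=\mu(y_a+y_b)$. This is a sheet. Put $C_0=\{a,b\}$.

Given the sheet $H_k$ in $U_k$ and a finite clique $C_k$ of $H_k$, glue with $M_k=\lceil|C_k|/\zeta\rceil$ to obtain $\Gamma_k$. Let $H_{k+1}$ be its sheet of hubs, in $U_{k+1}\supseteq U_k$. Let $C_{k+1}$ be the set of hubs of $\Gamma_k$ that meet $C_k$. This is again a finite clique.

*The execution.* The nodes are the elements of $C_R$, and $n_0=|C_R|$. Each element of $C_R$ is *played* by itself. For $k<R$, a vertex $v\in C_k$ is played by the node that plays $\{v\}\in C_{k+1}$.

In round $R-k$, the node playing $v\in C_k$ hears exactly the nodes that play the hubs $e\ni v$ of $\Gamma_k$. These include the node itself. All other nodes hear everyone. The graph is non-split, because any $v,w\in C_k$ share the hub $\{v,w\}$. After round $R$, all graphs are complete.

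Assign the identifiers uniformly at random. Independently, let $Q$ be a uniformly random linear isometric embedding of $\mathrm{span}\{y_u:u\in C_R\}$ into $\mathbb R^d$. The input of $u$ is $Qy_u$, rounded to a fixed grid with error at most $\zeta$. So the distribution has finite support. If $n>n_0$, the additional nodes copy an existing input and hear everyone. With $\ell=\sqrt{2-2\mu}$, we have $D_0\le\ell+2\zeta$, since $C_R$ is a clique.

For every view, fix convex weights that express its value through the values of its in-neighbors. For $v\in C_k$, this gives weights $\lambda_{v,e}$ on the hubs $e\ni v$, used in round $R-k$. Let $\Lambda_v$ be the total weight on those hubs that are edges of the original copy $H_k$.

*The original copy is hidden.* We claim that $\mathbb E\Lambda_v\le1/M_k$. Let $A_k=\{v\}$, and let $A_{j+1}\subseteq C_{j+1}$ be the set of hubs of $\Gamma_j$ that meet $A_j$. The view of the node playing $v$ after round $R-k$ is determined by the assignment $\omega$ of identifiers and inputs to $A_R$.

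Take the symmetry $\tau$ of $\Gamma_k$ from (S1), and extend it to all higher levels by (S3) and (S2). It maps each $A_j$ onto itself, and it preserves membership in hubs and singletons. Hence $\omega\circ\tau$ produces the same view as $\omega$, and
$$\lambda_{v,e}(\omega\circ\tau)=\lambda_{v,\tau e}(\omega).$$
Since $\tau$ preserves inner products, $\omega\circ\tau$ and $\omega$ have the same distribution. The edges of each of the $M_k$ copies through $v$ therefore receive the same expected total weight. This proves the claim, and it gives $\mathbb E\max_{v\in C_k}\Lambda_v\le\zeta$.

*The moves are forced.* Define $\xi_u=y_u$ for $u\in C_R$, and $\xi_v=\sum_e\lambda_{v,e}\,\xi_e$ at the lower levels. After round $R-k$, the node playing $v\in C_k$ has a value within $\zeta$ of $Q\xi_v$. Let $P_k$ be the orthogonal projection onto $U_k$, and put
$$E_k=\max_{v\in C_k}\big\|P_k\xi_v-\mu^{(R-k)/2}y_v\big\|,$$
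so that $E_R=0$.

Let $v\in C_k$ and $e\ni v$. Since $P_ky_e=\sqrt\mu\,P_kq_e$, the vector $P_k\xi_e$ lies within $E_{k+1}$ of $\mu^{(R-k)/2}P_kq_e$. If $e$ is the singleton or an edge of a new copy, then $P_kq_e=\langle q_e,y_v\rangle y_v=y_v$. If $e$ is an edge of $H_k$, then $\|P_kq_e-y_v\|^2\le2\mu-1<1$. Hence
$$E_k\le E_{k+1}+\max_{v\in C_k}\Lambda_v,$$
and so $\mathbb E\,E_0\le R\zeta$.

Projections do not increase distances, and $\|y_a-y_b\|=\ell$. Therefore
$$\mathbb E\,D_R\ge\mu^{R/2}\ell-2R\zeta-2\zeta.$$
Rescale the inputs by $1/(\ell+2\zeta)$ and take $\zeta$ small enough. For a randomized algorithm, condition on its random choices. ∎

## 6 Conclusion

This paper determined, up to a constant factor, the dimension-free convergence time of deterministic averaging in $K$-non-split networks. It is larger by a factor of order $K$ than the time achieved by amortization. Memory, identifiers and coordinates do not remove this factor, and one extra scalar suffices to match the bound. In non-split networks, the optimal dimension-free rate of averaging lies between $\varphi^{-1/2}$ and $1.5001^{-1/2}$. So pairwise intersection is strictly worse than common intersection for the whole class.

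Three questions remain open. The first is the exact rate in non-split networks, where we do not expect either of our constants to be optimal. The second is whether a gap persists in a fixed dimension as $\varepsilon\to0$. The third is the optimal time of averaging in rooted trees as a function of $n$ alone. Theorem 12 needs $n$ much larger than $K$, so it does not show that Corollary 8 is tight.
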